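\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\MSE}{MSE}
\newcommand{\kn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}

\title{Difference of Convex Iterates versus Global Minimizers for Truncated Quadratic Regularization:\\ Minimax Rates for Finite-Order Blurs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the reconstruction error of the difference of convex algorithm (DCA) for truncated quadratic regularization. An $n\times n$ image is observed through a symmetric blur of finite order $a\ge0$ and Gaussian white noise of fixed variance. We prove that $\log_2n+1$ DCA steps, along an explicit schedule of the two parameters, satisfy an oracle inequality on every image. On bounded images of bounded variation, the mean squared error is $O((\sqrt{\log n}/n)^{1/(1+a)})$ for $a>0$, which is the minimax rate including the logarithm, and $O(\log^2n/n)$ for $a=0$. Global minimizers of the same energy miss these rates by a power of $n$, whatever the parameters. Even with fixed parameters, early stopped DCA improves on their worst-case error by a power of $n$. This holds for every $a>0$ with exact linear solves, and for every $a>1/4$ with any feasible, spectrally equivalent preconditioner and constant extrapolation, after averaging the iterates.
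\end{abstract}

\section{Introduction}

This paper concerns the truncated quadratic energy
\begin{equation}\label{TQ}\tag{TQ}
F(x)=\frac12\|Ax-g\|^2+\frac\mu2\sum_G\min\Big(|(\nabla x)_G|^2,\frac\lambda\mu\Big),\qquad x\in\mathbb R^\Omega,\quad\Omega=\{1,\dots,n\}^2 .
\end{equation}
Here $\lambda,\mu>0$, and $\nabla$ takes forward differences along the edges of the grid. The groups $G$ are single edges in the anisotropic model. In the isotropic model, a group consists of the (at most two) forward edges at a pixel. All results hold for both models. The data are
\[
g=A\theta+\xi,\qquad \xi\sim N(0,\sigma^2I),
\]
where $\theta$ is the true image and $\sigma>0$ is fixed. The blur $A$ is symmetric, and its symbol behaves like $(1+n|\omega|)^{-a}$ (Assumption \ref{ass}). Denoising is the case $A=I$, $a=0$. We measure errors by $\MSE(x)=n^{-2}\|x-\theta\|^2$, mainly on the class of bounded images of bounded variation
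\[
\cB=\{\theta:\ \|\theta\|_\infty\le1,\ \|\nabla\theta\|_1\le n\}.
\]

The energy \eqref{TQ} goes back to Markov random fields \cite{GG} and the weak membrane \cite{BZ}, and it is a discrete form of the Mumford--Shah functional \cite{MS}. Its minimization is NP-hard for general $A$ \cite{AW}, so local methods are used. With $\tau=\sqrt{\lambda/\mu}$, let $\cH_\tau$ keep the groups of norm at least $\tau$ and set the others to zero. One step of DCA, which here is the additive half-quadratic iteration \cite{GY}, reads
\begin{equation}\label{dca}
b^t=\cH_\tau(\nabla x^t),\qquad Tx^{t+1}=A^*g+\mu\nabla^*b^t,\qquad T=A^*A-\mu\Delta .
\end{equation}
Deng and Sun \cite{DS} replace the linear solve by finitely many preconditioned iterations, following \cite{BS}, and add extrapolation as in \cite{WCP}. They analyze convergence to a stationary point. Such an analysis does not say how close the computed image is to $\theta$, and their experiments suggest that the energy is a poor guide. A competing solver eventually reaches a lower value of $F$, yet DCA has the higher PSNR. A similar effect was observed in stereo vision \cite{TF}. We therefore ask how well DCA restores the image, and whether a global minimizer would do better.

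The statistical results that we know for such energies concern minimizers. They include rates for univariate jump penalties \cite{BKLMW}, oracle inequalities for exact and graph-cut approximate minimizers of the Potts energy \cite{FG}, and large-sample limits on graphs \cite{CCS}. Total variation denoising is minimax on $\cB$ up to logarithms, and linear filters are not \cite{HR,SWT}. For inverse problems there are wavelet--vaguelette thresholding \cite{Do} and the multiscale constrained estimator of \cite{AM}. In the continuous analogue of our setting, the squared error bound of \cite{AM} is $n^{-1/(1+a)}\log^2n$. We know of no comparable guarantee for the iterates \eqref{dca}.

We make three contributions. First, we take one step of \eqref{dca} at each dyadic scale, multiplying $\mu$ by $4^{1+a}$ and dividing $\lambda$ by $4$ after each step. The result satisfies an oracle inequality for every $\theta$ (Theorem \ref{thm:oracle}). On $\cB$ it attains the exact minimax order for $a>0$, and the minimax order up to logarithms for $a=0$ (Corollary \ref{cor:rates} and Proposition \ref{prop:minimax}). Second, we bound the error of early stopped DCA with fixed parameters, including spectrally equivalent preconditioners without error control (Theorem \ref{thm:fixed}). Third, we prove a lower bound for the global minimizers of \eqref{TQ}, valid for every choice of $\lambda$ and $\mu$ (Theorem \ref{thm:global}). Table \ref{tab} collects the exponents.

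\begin{table}[ht]
\centering
\begin{tabular}{llccc}
\toprule
&exponent $\kappa$&$a=0$&$a=\frac12$&$a=1$\\
\midrule
global minimizers (lower bound)&$\kappa_0=\max\{\frac2{3+2a},\frac{4-2a}{5+2a}\}$&$4/5$&$1/2$&$2/5$\\[4pt]
fixed parameters, exact solves&$\kappa_1=\frac{4+6a}{5+12a+6a^2}$&$4/5$&$14/25$&$10/23$\\[4pt]
fixed parameters, preconditioned&$\kappa_2=\frac{10+16a}{13+32a+16a^2}$&$10/13$&$6/11$&$26/61$\\[4pt]
continuation (minimax)&$\kappa_*=\frac1{1+a}$&$1$&$2/3$&$1/2$\\
\bottomrule
\end{tabular}
\caption{Worst-case error $n^{-\kappa}$ on $\cB$, up to logarithms. The last three rows are upper bounds for DCA. We have $\kappa_*>\kappa_0$ for $a\ge0$, $\kappa_1>\kappa_0$ for $a>0$, and $\kappa_2>\kappa_0$ for $a>1/4$.}\label{tab}
\end{table}

Several of the ideas have precedents. Continuation for \eqref{TQ} goes back to graduated non-convexity \cite{BZ}. The $L_0$ smoothing method \cite{XLXJ} uses the step \eqref{dca} with geometrically increasing $\mu$, but keeps $\lambda$ fixed. The form of our oracle inequality is modeled on ideal spatial adaptation \cite{DJ}, and links between shrinkage and nonlinear diffusion are described in \cite{MWS}. The comparison sequence in Theorem \ref{thm:fixed}(i) is iterated Tikhonov regularization \cite{HG}, known in statistics as $L_2$ boosting \cite{BY}.

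Section \ref{sec:dca} contains the kernel estimates and the upper bounds. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:end} discusses the scope of the results.

\section{DCA: reconstruction error and preconditioners}\label{sec:dca}

\subsection{Preliminaries and kernel estimates}

Throughout, $n=2^J$ is large. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $\sigma$, $a$ and the constants in Assumption \ref{ass}. We write $\|x\|_M^2=\langle x,Mx\rangle$ and $L=-\Delta=\nabla^*\nabla$.

We extend images to $\mathbb Z^2$ by reflection in the sides of $\Omega$, which gives $2n$-periodic arrays. Fields on edges are extended with the symmetries of a gradient, so they vanish on edges that cross a mirror line. Then $\nabla$ is the convolution with symbol $\delta(\omega)=(e^{i\omega_1}-1,e^{i\omega_2}-1)^T$, and $L$ has symbol $d=|\delta|^2\asymp|\omega|^2$ on $[-\pi,\pi]^2$. A symbol that is even in each variable defines an operator on images. This operator is diagonal in the orthonormal cosine basis, whose modes are indexed by $\omega\in\frac\pi n\{0,\dots,n-1\}^2$.

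We use one letter for a convolution $V$ and its symbol. Its kernel is $\check V$, and $\kn V=\sum_{v\in\mathbb Z^2}|\check V(v)|$ bounds its norm on every $\ell^p$ space of periodic arrays. For a $2\pi$-periodic symbol $f$ that is smooth off $2\pi\mathbb Z^2$, and a weight $w$, we write
\[
f\prec w\quad\text{if}\quad|\partial^\nu f(\omega)|\le C_\nu|\omega|^{-|\nu|}w(\omega)\ \text{ for all multi-indices $\nu$ and all }\omega\in[-\pi,\pi]^2\setminus\{0\}.
\]
This relation is preserved by products. If $f\prec w$ and $f\ge cw$, then $1/f\prec1/w$.

\begin{assumption}\label{ass}
The symbol of $A$ is continuous and even in each variable. For some $a\ge0$ it satisfies $A\prec(1+n|\omega|)^{-a}$ and $A\ge c(1+n|\omega|)^{-a}$, with constants independent of $n$.
\end{assumption}

An example is $A=(I-n^2\Delta)^{-a/2}$, a blur of fixed physical width. The assumption is in force from now on, so $A^*=A$. Put $\psi_\ell(\omega)=\min(\ell|\omega|,(\ell|\omega|)^{-1})$.

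\begin{lemma}\label{lem:kernel}
If $f\prec|\omega|^s$ with $s>-2$, then $|\check f(v)|\le C(1+|v|)^{-2-s}$. If $f\prec\psi_\ell$ with $\ell\ge1$, then $\kn f\le C$. The last constant is proportional to $\max_{|\nu|\le4}C_\nu$.
\end{lemma}
\begin{proof}
Split $f$ by a smooth partition of unity into pieces $f_j$ supported where $|\omega|\asymp2^{-j}$, $j\ge0$. Integrating by parts $p>2+s$ times gives $|\check f_j(v)|\le C2^{-j(2+s)}(1+2^{-j}|v|)^{-p}$. Summation over $j$ proves the first claim. For the second, use $s=-1$ when $|v|\le\ell$ and $s=1$ when $|v|>\ell$.
\end{proof}

To a scale $\ell>0$ we attach
\[
\mu_\ell=\ell^2(\ell/n)^{2a},\quad T_\ell=A^2+\mu_\ell L,\quad S_\ell=T_\ell^{-1}A^2,\quad z_\ell=T_\ell^{-1}A\xi,\quad E_\ell=\mu_\ell n/\ell .
\]
The symbol of $S_\ell$ is $1/(1+m_\ell)$, where
\begin{equation}\label{m}
m_\ell=\mu_\ell d/A^2\asymp(\ell|\omega|)^2(\ell/n+\ell|\omega|)^{2a},\qquad m_\ell\prec m_\ell .
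\end{equation}
Hence, for $1\le\ell\le n$,
\begin{equation}\label{S}
S_\ell\prec S_\ell\le C(1+\ell|\omega|)^{-2-2a},\qquad 1-S_\ell\prec1-S_\ell\le C\min(1,\ell^2|\omega|^2).
\end{equation}

\begin{lemma}\label{lem:linear}
Let $1\le\ell\le n$. Then $\kn{S_\ell}\le C$, and $\|x\|^2\le C(n/\ell)^{2a}\|x\|_{T_\ell}^2$ for all $x$. For $\theta\in\cB$,
\[
\|\nabla S_\ell\theta\|_1\le Cn,\qquad\|S_\ell\theta-\theta\|^2\le Cn\ell,\qquad\|A(S_\ell\theta-\theta)\|^2+\mu_\ell\|\nabla S_\ell\theta\|^2\le CE_\ell .
\]
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:kernel} to $S_\ell\prec(\ell|\omega|)^{-1}$ for $|v|\le\ell$, and to $1-S_\ell\prec\ell|\omega|$ for $|v|>\ell$. This gives $\kn{S_\ell}\le C$, and so $\|\nabla S_\ell\theta\|_1\le Cn$. Considering $\ell|\omega|\le1$ and $\ell|\omega|>1$ separately, we find $A^2+\mu_\ell d\ge c(\ell/n)^{2a}$.

Next, $I-S_\ell=V\nabla$ with $V=(1-S_\ell)\delta^*/d\prec\ell\psi_\ell$. So $S_\ell\theta-\theta$ has $\ell^1$ norm at most $Cn\ell$ and maximum norm at most $C$. Finally, $A^2(\theta-S_\ell\theta)=\mu_\ell LS_\ell\theta$, so the left side of the last inequality equals $\mu_\ell\langle\nabla\theta,\nabla S_\ell\theta\rangle$. Since $\delta S_\ell\prec\psi_\ell/\ell$, we have $\|\nabla S_\ell\theta\|_\infty\le C/\ell$.
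\end{proof}

Let $C_0$ be a sufficiently large constant, and define the noise level
\[
\alpha=C_0\sqrt{\log n}\quad(a>0),\qquad\alpha=C_0\log n\quad(a=0).
\]

\begin{lemma}\label{lem:noise}
For each $\ell\in[1,n]$, with probability at least $1-n^{-2}$, we have $\|\nabla A^{-1}\xi\|_\infty\le\alpha n^a/8$ and
\[
\|\nabla z_\ell\|_\infty\le2^{-5-a}\alpha(n/\ell)^a\ell^{-2},\qquad\|z_\ell\|\le C(n/\ell)^a\big(n/\ell+\sqrt{\log n}\big)\le\alpha(n/\ell)^{1+a}.
\]
\end{lemma}
\begin{proof}
By \eqref{S}, the symbol $S_\ell/A$ of $T_\ell^{-1}A$ is at most $C(n/\ell)^a(1+\ell|\omega|)^{-2-a}$. Thus $\mathbb E\|z_\ell\|^2\le C(n/\ell)^{2+2a}$, and Gaussian concentration bounds $\|z_\ell\|$. The differences of a cosine mode are at most $C|\omega|/n$. So each entry of $\nabla z_\ell$ has variance at most
\[
C(n/\ell)^{2a}\ell^{-2}n^{-2}\sum_\omega(1+\ell|\omega|)^{-2-2a}.
\]
This is at most $C(n/\ell)^{2a}\ell^{-4}$, with an extra factor $\log n$ if $a=0$. The entries of $\nabla A^{-1}\xi$ have variance at most $Cn^{2a}$. A union bound over the edges finishes the proof.
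\end{proof}

\subsection{Continuation and the oracle inequality}

\begin{algorithm}[DCA with continuation]\label{alg}
Set $x^0=A^{-1}g$. For $t=0,\dots,J$, put $\ell_t=2^t$ and perform one step of \eqref{dca} with
\[
\lambda=\alpha^2\,4^{-t},\qquad\mu=\mu_{\ell_t}=n^{-2a}\,4^{(1+a)t}.
\]
Return $x^{J+1}$.
\end{algorithm}

Each step needs two cosine transforms, so the total cost is $O(n^2\log^2n)$. The threshold in step $t$ is
\[
\tau_t=\alpha_t/\ell_t^2,\qquad\text{where }\alpha_t=\alpha(n/\ell_t)^a .
\]
In particular $\tau_{t+1}=2^{-2-a}\tau_t$. Let $Q(v,R)=\{u\in\mathbb Z^2:|u-v|_\infty\le R\}$. We measure the oscillation of the extended image on a square $Q$ by a Lorentz norm,
\[
\osc(\theta;Q)=\min_{h\in\mathbb R}\int_0^\infty\#\{u\in Q:|\theta_u-h|>s\}^{1/2}\,ds .
\]
This quantity increases with $Q$. The oracle charges each square its squared oscillation or the squared noise level at its scale, whichever is smaller:
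\[
\cK(\theta)=\sum_{t=0}^J4^{-t}\sum_{v\in\Omega}\min\big(\osc(\theta;Q(v,2^t)),\alpha_t\big)^2 .
\]

\begin{theorem}\label{thm:oracle}
Under Assumption \ref{ass}, with probability at least $1-1/n$, Algorithm \ref{alg} satisfies
\[
\|x^{J+1}-\theta\|^2\le C\big(\cK(\theta)+\alpha^2\big)\qquad\text{for all }\theta\in\mathbb R^\Omega .
\]
\end{theorem}

The main point of the proof is that the set where the threshold is exceeded cannot spread much faster than the scale grows, although $\theta$ and $b^t$ may be arbitrarily large on that set.

\begin{proof}
Put $z^0=A^{-1}\xi$ and $z^{t+1}=z_{\ell_t}$. By Lemma \ref{lem:noise}, with probability at least $1-1/n$,
\begin{equation}\label{event}
\|\nabla z^t\|_\infty\le\tau_t/4\quad(0\le t\le J),\qquad\|z^{J+1}\|\le\alpha .
\end{equation}
The rest of the proof is deterministic. We work with periodic arrays and take norms over one period. For a field $p$, the two entries on the forward edges at $v$ form $p(v)$, and $|p(v)|$ is the larger of their absolute values.

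\emph{Step 1: the error recursion.} Let $y^t=x^t-z^t$, $e^t=y^t-\theta$ and $\varphi^t=b^t-\nabla y^t$. Then $e^0=0$. On groups kept by $\cH_{\tau_t}$ we have $\varphi^t=\nabla z^t$, and on the other groups $\varphi^t=\nabla z^t-\nabla x^t$. Hence
\begin{equation}\label{phi}
\|\varphi^t\|_\infty\le2\tau_t .
\end{equation}
Equation \eqref{dca} gives $T_{\ell_t}e^{t+1}=\mu_{\ell_t}\nabla^*(b^t-\nabla\theta)$, and $b^t-\nabla\theta=\nabla e^t+\varphi^t$. Since $\mu_\ell T_\ell^{-1}L=I-S_\ell$, induction gives
\begin{equation}\label{e}
e^t=\sum_{s<t}L^{-1}R_{s,t}\nabla^*\varphi^s,\qquad R_{s,t}=\prod_{i=s}^{t-1}(I-S_{\ell_i}).
\end{equation}
Thus $\nabla e^t=\sum_{s<t}U_{s,t}\varphi^s$, where $U_{s,t}$ has symbol $R_{s,t}\delta\delta^*/d$. With $\Pi_t=U_{t,t+1}$ we also have $\nabla y^{t+1}=\nabla\theta+\Pi_t(b^t-\nabla\theta)$.

Fix a smooth function $\zeta$ that equals $1$ on $[-\frac12,\frac12]^2$ and is supported in $(-1,1)^2$. Let $K\ge2$ be a power of two, to be chosen. Write $\Pi_t=\Pi_t^{\rm near}+\Pi_t^{\rm far}$, where $\Pi_t^{\rm near}$ has kernel $\zeta(v/(K\ell_t))\check\Pi_t(v)$. Then
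\begin{equation}\label{split}
\nabla y^{t+1}=Z_t\theta+\Pi_t^{\rm near}b^t+\Phi^t,\qquad Z_t=(I-\Pi_t^{\rm near})\nabla,\qquad\Phi^t=\Pi_t^{\rm far}(\nabla e^t+\varphi^t).
\end{equation}

\emph{Step 2: the far and near terms.} The constants in this step do not depend on $K$. We have $\Pi_t\prec\ell_t^2|\omega|^2$. By Lemma \ref{lem:kernel} and the product rule, each difference of order $j$ of the kernel of $\Pi_t^{\rm far}$ is bounded by $C_j\ell_t^2(K\ell_t+|v|)^{-4-j}$. Its $\ell^1$ norm is therefore at most $C_jK^{-2}\ell_t^{-j}$.

Let $k=t-s\ge1$ and $1\le j\le2k-1$. For a word $\gamma\in\{1,2\}^j$ put $\delta^\gamma=\prod_i\delta_{\gamma_i}$. Since $\sum_\gamma|\delta^\gamma|^2=d^j$,
\[
U_{s,t}=\sum_\gamma\delta^\gamma V_\gamma,\qquad V_\gamma=\overline{\delta^\gamma}\,d^{-j}U_{s,t}.
\]
By \eqref{S} and the Leibniz rule, $|\partial^\nu R_{s,t}|\le C_\nu k^{|\nu|}|\omega|^{-|\nu|}R_{s,t}$. All factors of $R_{s,t}$ lie in $[0,1]$, and the first $\lceil(j+1)/2\rceil$ of them give $R_{s,t}\le C_j\min(1,(\ell_s|\omega|)^{j+1})$. So Lemma \ref{lem:kernel} yields $\kn{V_\gamma}\le C_jk^4\ell_s^j$. Moving the differences $\delta^\gamma$ onto $\Pi_t^{\rm far}$, we obtain
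\[
\kn{\Pi_t^{\rm far}U_{s,t}}\le C_jK^{-2}k^42^{-jk}.
\]
Take $j=\lceil a\rceil+4$ if $k\ge\lceil a\rceil+4$, and $j=1$ for the finitely many other $k$. It follows that
\[
\Phi^t=\sum_{s\le t}\Gamma_{s,t}\varphi^s,\qquad\kn{\Gamma_{s,t}}\le CK^{-2}2^{-(a+3)(t-s)},
\]
where $\Gamma_{t,t}=\Pi_t^{\rm far}$. Put $f_t=\ell_t\|\varphi^t\|$. Using \eqref{phi}, we can now fix $K$ so large that
\begin{equation}\label{far}
\|\Phi^t\|_\infty\le\frac{\tau_{t+1}}8,\qquad\ell_{t+1}\|\Phi^t\|\le\frac14\sum_{s\le t}2^{-(t-s)}f_s .
\end{equation}

The operator $Z_t$ annihilates constants, and its kernel is supported in $Q(0,K\ell_t)$. Moreover $Z_t=\nabla S_{\ell_t}+\Pi_t^{\rm far}\nabla$ and $\delta S_{\ell_t}\prec\ell_t^{-2}|\omega|^{-1}$. So $|\check Z_t(v)|\le C\ell_t^{-2}(1+|v|)^{-1}$. Every finite set $D\subset\mathbb Z^2$ satisfies $\sum_{v\in D}(1+|v|)^{-1}\le C|D|^{1/2}$. The layer cake formula therefore gives, with some $C_1\ge1$,
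\begin{equation}\label{near}
|Z_t\theta(u)|\le C_1\ell_t^{-2}\osc(\theta;Q(u,K\ell_t)).
\end{equation}

\emph{Step 3: confinement of $b^t$.} Let $o_t(v)=\osc(\theta;Q(v,K\ell_t))$. Call $v$ \emph{$t$-good} if $o_t(v)\le\alpha_t/(32C_1)$. We claim that
\begin{equation}\label{conf}
b^t(v)=0\qquad\text{for every $t$-good }v .
\end{equation}
It suffices to prove $|\nabla y^t(u)|\le\tau_t/4$ for all $u\in Q(v,1)$. Indeed, by \eqref{event} the entries of $\nabla x^t$ at these pixels are then at most $\tau_t/2$. They include all entries of the groups that contain the forward edges at $v$, also after reflection. These groups thus have norm less than $\tau_t$.

For $t=0$ we have $y^0=\theta$ and $|\nabla\theta(u)|\le2o_0(v)\le\tau_0/4$. Now let $v$ be $(t+1)$-good and $u\in Q(v,1)$. Every $v'\in Q(v,K\ell_t)$ is $t$-good, because $Q(v',K\ell_t)\subset Q(v,K\ell_{t+1})$ and $\alpha_{t+1}\le\alpha_t$. By induction, $b^t$ vanishes on $Q(v,K\ell_t)$. Hence $\Pi_t^{\rm near}b^t(u)=0$, and \eqref{split}, \eqref{far} and \eqref{near} give
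\begin{equation}\label{good}
|\nabla y^{t+1}(u)|\le4C_1\ell_{t+1}^{-2}o_{t+1}(v)+|\Phi^t(u)|\le\tau_{t+1}/4 .
\end{equation}
This proves \eqref{conf}.

\emph{Step 4: summation.} At a $t$-good pixel, $\varphi^t=-\nabla y^t$ and the first inequality in \eqref{good} applies (for $t=0$, use $|\nabla\theta(v)|\le2o_0(v)$). At any other pixel we use \eqref{phi}. With $\Phi^{-1}=0$, both cases give
\[
|\varphi^t(v)|\le C\ell_t^{-2}\min(o_t(v),\alpha_t)+|\Phi^{t-1}(v)|.
\]
In fact the coefficient $1$ of $\Phi^{t-1}$ holds entry by entry. Put $h_t^2=\ell_t^{-2}\sum_v\min(o_t(v),\alpha_t)^2$. Then \eqref{far} yields
\[
f_t\le Ch_t+\frac14\sum_{s<t}2^{-(t-1-s)}f_s .
\]
By Young's inequality, $\sum_{t\le J}f_t^2\le C\sum_{t\le J}h_t^2$. The last sum is at most $C\cK(\theta)$. To see this, shift $t$ by $\log_2K$. For the finitely many radii $R\in(n,Kn]$, periodicity gives $\osc(\theta;Q(v,R))\le C\osc(\theta;Q(v,n))$.

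Finally, the symbol acting on $\varphi^s$ in \eqref{e} has norm at most $(1-S_{\ell_s})/\sqrt d\le C\ell_s\psi_{\ell_s}$, and $\sum_s\psi_{\ell_s}^2\le C$. The Cauchy--Schwarz inequality at each frequency gives $\|e^{J+1}\|^2\le C\sum_sf_s^2$. Since $x^{J+1}-\theta=e^{J+1}+z^{J+1}$, the theorem follows.
\end{proof}

\begin{remark}
The solves need not be exact. An error in $x^t$ can be counted as part of $z^t$, and Lemma \ref{lem:noise} leaves a margin in \eqref{event}. So errors whose gradient has entries at most $\tau_t/8$, and whose norm in the last step is at most $\alpha$, do not affect the theorem.
\end{remark}

\begin{corollary}\label{cor:rates}
On the event of Theorem \ref{thm:oracle}, the following bounds hold simultaneously.
\begin{itemize}
\item[(i)] If $\theta\in\cB$, then $\MSE(x^{J+1})\le C(\sqrt{\log n}/n)^{1/(1+a)}$ for $a>0$, and $\MSE(x^{J+1})\le C\log^2n/n$ for $a=0$.
\item[(ii)] If $|\theta_u-\theta_v|\le(|u-v|/n)^s$ for all $u,v$, with $0<s\le1$, then $\MSE(x^{J+1})\le C_s(\alpha/n)^{2s/(s+1+a)}$.
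\item[(iii)] If $a=0$ and $\nabla\theta$ has $k$ nonzero entries, of any size, then $\|x^{J+1}-\theta\|^2\le C(k+1)\log^3n$.
\end{itemize}
\end{corollary}
\begin{proof}
(i) A set $D$ containing at most half of a discrete square is joined to the rest of the square by at least $c|D|^{1/2}$ edges. Taking $h$ to be a median and using the coarea formula, we get $\osc(\theta;Q)\le C\|\nabla\theta\|_{\ell^1(Q)}$. Hence $\sum_v\osc(\theta;Q(v,2^t))\le C4^tn$. Also $\osc(\theta;Q(v,2^t))\le C2^t$. So level $t$ contributes at most $Cn\min(2^t,\alpha_t)$ to $\cK(\theta)$. The sum over $t$ is at most $Cn(\alpha n^a)^{1/(1+a)}$ if $a>0$, and at most $Cn\alpha\log n$ if $a=0$.

(ii) Level $t$ contributes at most $Cn^2\min((2^t/n)^{2s},\alpha_t^24^{-t})$. Sum the two geometric series.

(iii) At level $t$, at most $Ck4^t$ squares have nonzero oscillation.
\end{proof}

After clipping the output to $[-1,1]$, the bounds in (i) also hold in expectation.

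\subsection{Fixed parameters, preconditioners and early stopping}

We now keep $\lambda$ and $\mu$ fixed. For a symmetric preconditioner $M_p\succeq T$, called feasible in \cite{BS,DS}, and a constant extrapolation parameter $\beta\in[0,1)$, the preconditioned DCA of \cite{DS} reads
\begin{equation}\label{pdca}
\begin{gathered}
b^s=\cH_\tau(\nabla x^s),\qquad\tilde x^s=x^s+\beta(x^s-x^{s-1}),\\
x^{s+1}=\tilde x^s+M_p^{-1}\big(Ag+\mu\nabla^*b^s-T\tilde x^s\big).
\end{gathered}
\end{equation}
For $M_p=T$ this is \eqref{dca}. We start from the quadratic solution $x^0=x^1=T^{-1}Ag$. Put
\[
\gamma_1=\frac{2+3a}{1+a},\qquad\gamma_2=\frac{5+8a}{2+2a}.
\]

\begin{theorem}\label{thm:fixed}
Let Assumption \ref{ass} hold, let $t\ge2$ be an integer, and set
\[
\rho=\Big(\frac{\alpha^2}{n^2t}\Big)^{1/(3+2a)},\qquad\lambda=\frac{\rho^{2a}}t,\qquad\mu=\frac{\alpha^2}\rho .
\]
There is $c_*>0$ such that, with probability at least $1-n^{-2}$, the following hold for all $\theta\in\cB$.
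\begin{itemize}
\item[(i)] If $M_p=T$ and $\rho t^{\gamma_1}\le c_*$, then $\MSE(x^t)\le C\rho\log t$.
\item[(ii)] If $T\preceq M_p\preceq\Theta T$ and $\rho t^{\gamma_2}\le c_*$, then $\frac1t\sum_{s=1}^t\MSE(x^s)\le C\rho$. Here $c_*$ and $C$ also depend on $\Theta$ and $\beta$.
\end{itemize}
For the largest admissible $t$, we have $\rho\asymp(\alpha/n)^{\kappa_1}$ in (i) and $\rho\asymp(\alpha/n)^{\kappa_2}$ in (ii).
\end{theorem}

By convexity, the bound in (ii) also holds for the mean of the first $t$ iterates.

\begin{proof}
Put $r=n\rho$ and $\ell=rt^{1/(2+2a)}$. Either condition on $t$ implies $1\le r\le\ell\le n$. Direct substitution gives
\[
\mu=\mu_\ell=t\mu_r,\qquad\tau=\frac1{tr},\qquad\mu\tau n=E_r=n^2\rho^{1+2a},\qquad\frac{E_\ell}{E_r}=t^{(1+2a)/(2+2a)} .
\]
Let $z=z_\ell$ and $S=S_\ell$. On the event of Lemma \ref{lem:noise}, $\|z\|^2\le n^2\rho$ and $|(\nabla z)_G|\le\eta\tau$ for all $G$, where
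\[
\eta=\frac{\alpha(n/\ell)^a}{\ell^2\tau},\qquad\eta^2t=\rho t^{\gamma_1},\qquad\eta^2t\frac{E_\ell}{E_r}=\rho t^{\gamma_2}.
\]
In particular, we may assume $\eta\le1/2$. We remove the noise from the penalty by setting
\[
W(p)=\frac\mu2\sum_G\Big[\min\big(|p_G+(\nabla z)_G|^2,\tau^2\big)-|(\nabla z)_G|^2\Big]-\mu\langle p,\nabla z\rangle .
\]
The contribution of $G$ is the smaller of $\frac\mu2|p_G|^2$ and $\frac\mu2(\tau^2-|(\nabla z)_G|^2)-\mu\langle p_G,(\nabla z)_G\rangle$. Call $G$ active if $|p_G+(\nabla z)_G|\ge\tau$, in which case the second expression applies. Let $\varphi=\cH_\tau(p+\nabla z)-p$. It equals $\nabla z$ on active groups and $-p$ on the others, so $|\varphi_G|\le2\tau$. We have $W(0)=0$, $W(p)\le\frac\mu2\|p\|^2$, and
\begin{equation}\label{W1}
W(p+q)\le W(p)-\mu\langle\varphi,q\rangle+\tfrac\mu2\|q\|^2,\qquad|W(p+q)-W(p)|\le2\mu\tau\|q\|_1 .
\end{equation}
Suppose that $p=\nabla(w+u)$ has $k$ active groups. The Cauchy--Schwarz inequality gives
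\begin{equation}\label{W2}
\mu\sum_{G\text{ active}}|\langle p_G,(\nabla z)_G\rangle|\le\mu\tau\|\nabla w\|_1+\eta\sqrt{\lambda k}\,\|u\|_T,
\end{equation}
and consequently
\begin{equation}\label{W3}
W(\nabla(w+u))\ge\tfrac18\lambda k-\mu\tau\|\nabla w\|_1-2\eta^2\|u\|_T^2 .
\end{equation}
Write $y^s=x^s-z$, $\varphi^s=b^s-\nabla y^s$ and $M=M_p-T\succeq0$. Then $y^0=y^1=S\theta$, and \eqref{pdca} becomes
\begin{equation}\label{rec}
M_p(y^{s+1}-y^s)-\beta M(y^s-y^{s-1})=-G^s,\qquad G^s=A^2(y^s-\theta)-\mu\nabla^*\varphi^s .
\end{equation}

\emph{Proof of (i).} We compare with the iterated Tikhonov sequence $w^s=\theta-(I-S)^s\theta$. We first show that
\begin{equation}\label{ritt}
\kn{S(I-S)^s}\le\frac C{s+1}\qquad(0\le s<t).
\end{equation}
The case $s=0$ is in Lemma \ref{lem:linear}. For $s\ge1$ the symbol is $f(m_\ell)$, with $f(m)=m^{-1}(1+1/m)^{-s-1}$. On the complex disc $|m'-m|\le m/2$ we have $\operatorname{Re}(1/m')\ge2/(3m)$, so
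\[
|f(m')|\le\frac2m\Big(1+\frac2{3m}\Big)^{-s-1}\le\frac C{s+1}\min\Big(\frac m{s+1},\frac{s+1}m\Big).
\]
By Cauchy's estimates, $m^jf^{(j)}(m)$ obeys the same bound. Now $m_\ell/(s+1)=m_{\ell'}$ for some $\ell'\in[r,\ell]$. Thus \eqref{m} gives $f(m_\ell)\prec\psi_{\ell'}/(s+1)$, and Lemma \ref{lem:kernel} proves \eqref{ritt}. It follows that
\[
V:=\sum_{s=0}^{t-1}\|\nabla(w^{s+1}-w^s)\|_1\le Cn\log t .
\]

Let $u^s=y^s-w^s$, so $u^1=0$. Since $T(w^{s+1}-w^s)=A^2(\theta-w^s)$, equation \eqref{rec} gives $T(u^{s+1}-u^s)=-A^2u^s+\mu\nabla^*\varphi^s$. Put $H_s=\frac12\|Au^s\|^2+W(\nabla(w^s+u^s))$. By \eqref{W1}, we have $H_1\le2\mu\tau\|\nabla w^1\|_1$ and
\[
H_{s+1}\le H_s-\tfrac12\|u^{s+1}-u^s\|_T^2+2\mu\tau\|\nabla(w^{s+1}-w^s)\|_1 .
\]
We sum these inequalities and use $\|u^t\|_T^2\le t\sum_{s<t}\|u^{s+1}-u^s\|_T^2$. With \eqref{W3} this yields
\[
\tfrac12\|Au^t\|^2+\Big(\frac1{2t}-2\eta^2\Big)\|u^t\|_T^2\le3\mu\tau V .
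\]
If $c_*\le1/8$, then $\|u^t\|_{T_r}^2\le CE_r\log t$, because $\mu/t=\mu_r$. Lemma \ref{lem:linear} gives $\|u^t\|^2\le Cn^2\rho\log t$. Moreover, $(1-S)^t\le(1+t/m_\ell)^{-1}=1-S_r$, so $\|w^t-\theta\|^2\le Cn^2\rho$. Since $x^t-\theta=z+u^t+(w^t-\theta)$, part (i) follows.

\emph{Proof of (ii).} Put $w=S_r\theta$, $v^s=y^s-w$, $h^s=y^{s+1}-y^s$ and $Y=\max_{s\le t+1}\|v^s\|_{M_p}^2$. Let $k_s$ be the number of active groups of $\nabla y^s$, and let $H(y)=\frac12\|A(y-\theta)\|^2+W(\nabla y)$. By \eqref{W1} and \eqref{rec},
\[
H(y^{s+1})\le H(y^s)+\langle G^s,h^s\rangle+\tfrac12\|h^s\|_T^2\le H(y^s)-\tfrac12\|h^s\|_{M_p}^2+\tfrac{\beta^2}2\|h^{s-1}\|_{M_p}^2 .
\]
Lemma \ref{lem:linear} gives $H(y^1)\le CE_\ell$ and $\mu\tau\|\nabla w\|_1\le CE_r$. Summing and using \eqref{W3}, we get
\begin{equation}\label{budget}
\lambda k_q+\sum_{s<q}\|h^s\|_{M_p}^2\le C(E_\ell+\eta^2Y)\qquad(q\le t+1).
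\end{equation}
Next, inactive groups contribute nonnegative terms to $-\mu\langle\varphi^s,\nabla y^s\rangle$. Hence \eqref{W2} and \eqref{budget} give
\begin{align*}
\langle G^s,v^s\rangle&\ge\tfrac12\|Av^s\|^2-\tfrac12\|A(w-\theta)\|^2-3\mu\tau\|\nabla w\|_1-\eta\sqrt{\lambda k_sY}\\
&\ge\tfrac12\|Av^s\|^2-C\big(E_r+\eta\sqrt{E_\ell Y}+\eta^2Y\big).
\end{align*}
We take the inner product of \eqref{rec} with $v^s$, and use the identities
\begin{align*}
2\langle M_ph^s,v^s\rangle&=\|v^{s+1}\|_{M_p}^2-\|v^s\|_{M_p}^2-\|h^s\|_{M_p}^2,\\
2\langle Mh^{s-1},v^s\rangle&=\|v^s\|_M^2-\|v^{s-1}\|_M^2+\|h^{s-1}\|_M^2 .
\end{align*}
By Lemma \ref{lem:linear}, $\|v^1\|_{M_p}^2\le C\Theta(E_\ell+tE_r)$, and $E_\ell\le tE_r$. Summation over $1\le s\le q\le t$, together with \eqref{budget}, therefore yields
\[
\|v^{q+1}\|_{M_p}^2+\sum_{s=1}^q\|Av^s\|^2\le\beta Y+Ct\big(E_r+\eta\sqrt{E_\ell Y}+\eta^2Y\big).
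\]
Since $\eta^2tE_\ell\le c_*E_r$, the right side is at most $(\beta+C\sqrt{c_*})Y+CtE_r$. For small $c_*$, maximizing over $q$ gives $Y\le CtE_r$, and then $\sum_{s\le t}\|Av^s\|^2\le CtE_r$. Hence $\frac1t\sum_{s\le t}\|v^s\|_{T_r}^2\le CE_r$. Lemma \ref{lem:linear} and $x^s-\theta=z+v^s+(w-\theta)$ prove (ii).

Finally, $\rho t^\gamma\asymp1$ means $\rho\asymp(\alpha/n)^{2\gamma/((3+2a)\gamma-1)}$. The exponent equals $\kappa_i$ for $\gamma=\gamma_i$.
\end{proof}

\section{Lower bounds and comparison with global minimizers}\label{sec:lower}

The test images in this section are built from the second difference
\[
D_rx(v)=2x(v)-x(v+re_1)-x(v-re_1).
\]
Its symbol is at most $\min(4,r^2|\omega|^2)$. With $\bar a=\lceil a\rceil+1$, Assumption \ref{ass} therefore gives
\begin{equation}\label{moments}
\|AD_r^{\bar a}x\|\le C(r/n)^a\|x\| .
\end{equation}
We put $c_0=4^{-\bar a-1}$ and $\Lambda=\log n$.

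\subsection{The minimax rate}

The exponent $1/(1+a)$ is known in the continuous model \cite{AM}. A standard application of Fano's inequality gives the logarithm as well.

\begin{proposition}\label{prop:minimax}
Under Assumption \ref{ass}, for every estimator $\hat x$ there is $\theta\in\cB$ such that, with probability at least $1/2$, $\MSE(\hat x)\ge c(\sqrt{\log n}/n)^{1/(1+a)}$.
\end{proposition}
\begin{proof}
Let $r=\lfloor\epsilon(n^a\sqrt\Lambda)^{1/(1+a)}\rfloor$ with a small constant $\epsilon$, and let $s=\lfloor n/r\rfloor$. Choose $N\asymp(n/r)^2$ squares $B_i$ of side $r$ such that the functions $D_r^{\bar a}1_{B_i}$ have disjoint supports inside $\Omega$. For $|I|=s$, the image $\theta_I=c_0\sum_{i\in I}D_r^{\bar a}1_{B_i}$ belongs to $\cB$.

By the sparse Varshamov--Gilbert bound \cite[Lemma 4.10]{Ma}, there is a family of such sets with pairwise symmetric differences at least $s/2$, and with log-cardinality at least $cs\log(N/s)\ge cs\Lambda$. The corresponding images are at squared distance at least $cnr$ from each other. By \eqref{moments}, the Kullback--Leibler divergence of each data distribution from pure noise is at most $C(r/n)^{2a}sr^2\le C\epsilon^{2+2a}s\Lambda$. For small $\epsilon$, Fano's inequality gives the claim.
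\end{proof}

\subsection{Global minimizers}

\begin{theorem}\label{thm:global}
Under Assumption \ref{ass}, for each large $n$ there is an image $\theta\in\cB$ with the following property. For every $\mu>0$, with probability at least $1-1/n$, all global minimizers $\hat x$ of \eqref{TQ}, for all $\lambda>0$, satisfy
\[
\MSE(\hat x)\ge n^{-\kappa_0}(\log n)^{-C},\qquad\kappa_0=\max\Big\{\frac2{3+2a},\frac{4-2a}{5+2a}\Big\}.
\]
\end{theorem}

\begin{proof}
Set
\[
N=\min\big(n^{2/(3+2a)},(n^3/\Lambda^2)^{1/(5+2a)}\big),\quad w=\lfloor n/N\rfloor,\quad q=\lceil N^2\Lambda^2/n\rceil,\quad R=N^{2+2a}.
\]
Then $N\le n^{2/3}$, $q=o(N)$, $wn/q\asymp R$, and $R\ge n^{2-\kappa_0}\Lambda^{-2}$. Let $U$ be a union of $q$ stripes $I_j\times\{1,\dots,n\}$, where the $I_j$ are intervals of length $w$. Place the stripes so that their images under $D_w^{\bar a}$ have disjoint supports inside $\Omega$. Define
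\[
\theta=\frac{c_0}qD_w^{\bar a}1_U .
\]
Then $\theta\in\cB$ and $\|\theta\|^2\asymp R$, and \eqref{moments} gives $\|A\theta\|\le CN$. There are $qn$ disjoint \emph{test segments}, each made of $2w$ consecutive pixels in direction $e_1$. On the two halves of such a segment, $\theta$ takes constant values that differ by at least $c_0/q$.

We may assume $\|\hat x-\theta\|^2\le R$, so that $\|\hat x\|^2\le CR$. Each random event used below depends only on $\xi$ and $\mu$, and fails with probability $O(n^{-2})$. Let $b=\cH_\tau(\nabla\hat x)$, let $k$ be the number of groups kept, and let $\cE$ be the set of their edges, so $|\cE|\le2k$. Put
\[
\mathcal Q(x,b)=\tfrac12\|Ax-g\|^2+\tfrac\mu2\|\nabla x-b\|^2 .
\]
We have $F(x)\le\mathcal Q(x,b)+\lambda k/2$ for all $x$, with equality at $\hat x$. So $\hat x$ minimizes $\mathcal Q(\cdot,b)$, that is,
\begin{equation}\label{EL}
A(g-A\hat x)=\mu\nabla^*(\nabla\hat x-b).
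\end{equation}

\emph{Step 1: neither parameter can be small.} Let $B=AL^{\bar a}$. Then $\|B\|\le Cn^{-a}$ and $\|AB\|\le Cn^{-2a}$. On at least $cn^2$ modes we have $B\ge cn^{-a}$, so $\|B\xi\|\ge cn^{1-a}$ with high probability. As $\sqrt R=o(n^{1+a})$,
\begin{equation}\label{res}
\|B(g-A\hat x)\|\ge\|B\xi\|-Cn^{-2a}\sqrt R\ge cn^{1-a}.
\end{equation}
Adding a multiple of $L^{\bar a}1_{\{v\}}$ to $\hat x$ affects a bounded number of groups, so it changes the penalty by at most $C\lambda$. Global minimality then gives $\langle g-A\hat x,B1_{\{v\}}\rangle^2\le C\lambda\|B1_{\{v\}}\|^2$. Summing over $v$ and comparing with \eqref{res}, we find
\begin{equation}\label{lam}
\lambda\ge c .
\end{equation}
By \eqref{EL}, the left side of \eqref{res} is also at most $C\mu\|\hat x\|\le C\mu\sqrt R$. Define $\ell$ by $\mu=\mu_\ell$. It follows that $\ell\ge c\sqrt{n/N}\ge cn^{1/6}$. The scale $\ell$ may exceed $n$.

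\emph{Step 2: few edges are cut.} Let $z=z_\ell$, $y=\hat x-z$ and $u=y-S_\ell\theta$. By \eqref{EL}, $u=\mu T^{-1}\nabla^*b$. So $u$ lies in the space
\[
V_\cE=\{T^{-1}\nabla^*p:\ p\text{ is supported on }\cE\},\qquad\dim V_\cE\le|\cE| .
\]
We expand $F(\hat x)\le F(z)\le\mathcal Q(z,0)$, using $Tz=A\xi$ and $\mu\langle b,\nabla z\rangle=\langle Au,\xi\rangle$. This gives
\begin{equation}\label{basic}
\tfrac12\|A(y-\theta)\|^2+\tfrac\mu2\|\nabla y-b\|^2+\tfrac\lambda4|\cE|\le\tfrac12\|A\theta\|^2+\langle Au,\xi\rangle .
\end{equation}
Put $N_1=\max(N,n/\ell)\le Cn^{5/6}$, and let $P$ project onto the modes with $|\omega|\le N_1/n$. With high probability, the following three statements hold.
\begin{itemize}
\item $\|P\xi\|\le CN_1$.
\item $\|z\|\le C(1+n/\ell)^a(n/\ell+\sqrt\Lambda)$. This is Lemma \ref{lem:noise}, together with $\|z_\ell\|\le\|z_n\|$ for $\ell>n$.
\item For every edge set $\cE$, the projection of $\xi$ onto $(I-P)AV_\cE$ has squared norm at most $C|\cE|\Lambda$. This follows from the $\chi^2$ tail bound, since there are at most $(2n^2)^j$ edge sets of size $j$.
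\end{itemize}
We have $\|u\|\le\|\hat x-\theta\|+\|\theta\|+\|z\|\le CN_1^{1+a}$, and so $\|(I-P)Au\|\le CN_1$. Also $\|Au\|\le\|A(y-\theta)\|+\|A\theta\|$. Therefore
\[
\langle Au,\xi\rangle\le CN_1\big(\|A(y-\theta)\|+N\big)+CN_1\sqrt{|\cE|\Lambda}.
\]
Inserting this into \eqref{basic} and using \eqref{lam}, we obtain
\begin{equation}\label{few}
\mu\|\nabla y-b\|^2+|\cE|\le CN_1^2\Lambda .
\end{equation}

\emph{Step 3: if $\ell\ge w\Lambda$, the stripes are lost.} Here $N_1=N$ and $\|z\|^2=o(R)$. By \eqref{few}, $|\cE|\le CN^2\Lambda\le qn/2$. So at least $qn/2$ test segments contain no edge of $\cE$, and $b=0$ along them. Since $\mu\ge cw^2\Lambda^2N^{-2a}$, inequality \eqref{few} also gives $w^2\|\nabla y-b\|^2\le CR/\Lambda$.

By the one-dimensional Poincar\'e inequality, the restriction of $y$ to these segments is within squared distance $CR/\Lambda$ of a function that is constant on each of them. The restriction of $\theta$ is at squared distance at least $\frac{qn}2\cdot\frac w2(c_0/q)^2\ge cR$ from every such function. Hence $\|y-\theta\|^2\ge cR$, and $\|\hat x-\theta\|^2\ge cR$.

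\emph{Step 4: if $\ell<w\Lambda$, the noise remains.} Here $N_1\le\Lambda n/\ell$. Let $N_2=N_1\Lambda^2=o(n)$, and let $P'$ project onto the modes with $N_2\le n|\omega|\le2N_2$. Its rank is $p\asymp N_1^2\Lambda^4$. On these modes $\ell|\omega|\le2\Lambda^3$, so \eqref{m} shows that the symbol of $T^{-1}A$ is at least $s:=cN^a\Lambda^{-6-6a}$.

Recall that $\hat x-\theta=z+(S_\ell\theta-\theta)+u$ with $u\in V_\cE$. Fix an edge set $\cE$ with $|\cE|\le CN_1^2\Lambda$. Project $z+S_\ell\theta-\theta$ onto the orthogonal complement of $P'V_\cE$ in the range of $P'$. The result is a Gaussian vector of dimension at least $p/2$, with covariance at least $\sigma^2s^2I$. Its density is bounded accordingly, so its squared norm is below $cs^2p$ with probability at most $e^{-p}$, if $c$ is small. There are at most $\exp(CN_1^2\Lambda^2)=e^{o(p)}$ such edge sets. By a union bound and \eqref{few}, with high probability,
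\[
\|\hat x-\theta\|^2\ge cs^2p\ge R\Lambda^{-C}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:sep}
Let Assumption \ref{ass} hold, let $\theta$ be the image of Theorem \ref{thm:global}, and let $\hat x$ be any global minimizer of \eqref{TQ} for any deterministic choice of $\lambda$ and $\mu$. There is $\epsilon>0$, depending only on $a$, such that for large $n$, with probability at least $1-3/n$,
\[
\MSE(x)\le n^{-\epsilon}\MSE(\hat x)
\]
in each of the following cases:
\begin{itemize}
\item[(i)] $a\ge0$, and $x$ is the output of Algorithm \ref{alg};
\item[(ii)] $a>0$, and $x=x^t$ in Theorem \ref{thm:fixed}(i), with the largest admissible $t$;
\item[(iii)] $a>1/4$, and $x$ is the mean of the first $t$ iterates in Theorem \ref{thm:fixed}(ii), with the largest admissible $t$ and with $\Theta,\beta$ independent of $n$.
\end{itemize}
\end{corollary}
\begin{proof}
It remains to compare exponents. After clearing the positive denominators, the differences of $\kappa_*,\kappa_1,\kappa_2$ from $2/(3+2a)$ are $1$, $2(1+a)$ and $4(1+a)$. Their differences from $(4-2a)/(5+2a)$ are $1+2a^2$, $12a^2(1+a)$ and $2(1+a)(16a^2-1)$.
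\end{proof}

\section{Discussion and Conclusions}\label{sec:end}

The proofs show why a lower energy can mean a worse image. A global minimizer must resist noise at the scale of a pixel, which forces $\lambda\ge c$ in \eqref{lam}. At that price it does not cut faint or thin structures, even when they are statistically visible. DCA applies its threshold only after a linear solve has smoothed the noise. It can therefore work with $\lambda\to0$, as it does in Theorem \ref{thm:fixed} and in the later steps of Algorithm \ref{alg}. With one step per scale, this is enough to reach the minimax rate for blurs of positive finite order.

The comparison is a worst-case one over $\cB$, and we do not claim that DCA is better on every image. The guarantees concern stopped iterations and say nothing about their limits. We have not shown that $\kappa_1$ and $\kappa_2$ are sharp, and for $a=0$ a factor $\log^{3/2}n$ separates our upper and lower minimax bounds. Assumption \ref{ass} excludes Gaussian and motion blurs. Theorem \ref{thm:fixed}(ii) needs $\Theta$ bounded independently of $n$, so it does not cover a fixed number of Gauss--Seidel sweeps. Whether such local preconditioners can also reach the minimax rate remains open.

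\end{document}
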